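\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\F}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}

\title{Gaussian-Spherical Restricted Boltzmann Machines\\ with Many Spheres: the Cost of the Free Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a restricted Boltzmann machine (RBM) with Gaussian visible units whose hidden layer is split into $P$ blocks, each constrained to a sphere. Decelle and Furtlehner solved the case $P=1$ and proposed this family as an interpolation towards Ising hidden units. We determine how far solvability extends along it. For $N$ units, any weight matrix of bounded operator norm and fields of norm $O(\sqrt N)$, the free energy per unit can be computed deterministically to accuracy $\epsilon\ge e^{-N}$ in time $\epsilon^{-O(P)}$ times a polynomial in the input length, whose degree does not depend on $P$. Assuming the gap exponential time hypothesis, a factor $\epsilon^{-\Omega(P)}$ is necessary in the worst case, for every small fixed $\epsilon$. This is so even without fields, for weight matrices equal to a projection times any fixed rational $w>1$. At fixed accuracy a sphere of any dimension thus costs a constant factor, as one Ising spin does. Polynomial time reaches $P=O(\log N)$ and, under the same hypothesis, no further. The saddle point method, by contrast, can make an extensive error from $P=3$ on. The algorithm confines the condensate to a subspace of dimension $O(P/\epsilon^2)$ and then evaluates it with an urn model whose number of particles does not depend on $N$.
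\end{abstract}

\section{Introduction}

Energy-based generative models are defined up to a normalization, and much of the difficulty of using them lies in that single number. It is needed to compare two models on the same data, and its derivatives drive learning. For the restricted Boltzmann machine (RBM)~\cite{Smolensky} with binary units it is hard to approximate in the worst case~\cite{LoSe}, and in practice one relies on sampling heuristics~\cite{Hinton}.

Statistical physics has a standard way around such an obstacle, going back to Berlin and Kac~\cite{BeKa}: replace the Ising spins by one vector on a sphere. Decelle and Furtlehner~\cite{DeFu} applied it to the hidden layer of an RBM with Gaussian visible units (see also the review~\cite{DeFu2}). They obtained the free energy by a saddle point method. For doubly degenerate spectra they also obtained the finite size partition function as that of an urn model. Spherical constraints have since been used to build a solvable theory of learning in other Boltzmann machines~\cite{Tulinski}.

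A single sphere can only encode rather special distributions. For this reason the last section of~\cite{DeFu} suggests splitting the hidden layer into $P$ blocks with one sphere each, which interpolates between the solvable model and Ising hidden units. It singles out a solvable subfamily, in which the blocks act on orthogonal visible subspaces and the partition function factorizes. For a general weight matrix the blocks interact, and it is left open where along the interpolation solvability is lost.

Several lines of work bear on this question. The hidden marginal is a Fisher--Bingham distribution on a product of spheres. Saddle point approximations of its normalization are given in~\cite{KuPrWo}, and a polynomial time sampler for the Bingham case on one sphere in~\cite{GeLeLuRi}. At zero temperature one faces $P$ quadratic constraints, which can be handled in time $N^{O(P)}$~\cite{Ba93,GrPa}. This is polynomial only for bounded $P$. Methods that allow $P$ to grow need weak interactions~\cite{Ba20} or a genericity condition~\cite{BaRu}. For Ising models, the free energy can be approximated when the couplings have small Frobenius norm~\cite{JaKoRi} or few outlying eigenvalues~\cite{KoLeRi}. No analogous condition holds for an RBM with extensively many large singular values.

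In this paper we show that, for bounded weights, the cost of the free energy at accuracy $\epsilon$ per unit is $\epsilon^{-\Theta(P)}$ times a fixed polynomial. The upper bound is unconditional, while the lower bound rests on a standard hypothesis of complexity theory. The main point is that $N$ is absent from the base of the exponential, although nothing is assumed on the shape of the spectrum. We know of no earlier bound of this kind, even at zero temperature, where it replaces $N^{O(P)}$ by $\epsilon^{-O(P)}$ at the price of an additive error.

Three ingredients are borrowed. The decomposition of a measure by noisy observations is due to Eldan~\cite{Eldan}, and we use it in the form given by El Alaoui and Montanari~\cite{ElMo}. Locating the maximum of a product of quadratic forms through its moments is an idea of Barvinok~\cite{Ba93}. Grouping the clauses of a formula is a standard device for lower bounds~\cite{Cygan}.

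Section~\ref{sec:def} defines the model and states the results. Section~\ref{sec:thermo} derives a variational formula and localizes the condensate. Section~\ref{sec:urn} develops two urn expansions and completes the algorithm. Section~\ref{sec:lower} constructs the hard machines. In these three sections, each proposition collects what the derivation before it has proved. Two routine computations are deferred to the appendices.

\section{Model definition}\label{sec:def}

\subsection{Boltzmann measure and visible marginal}

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm and $\|\cdot\|$ for the operator norm. The visible vector $s\in\R^{N_v}$ has the standard Gaussian prior $\gamma$. The hidden vector is $\sigma=(\sigma_1,\dots,\sigma_P)$, where the $\sigma_p\in\R^{n_p}$ are a priori independent and uniform on the spheres $|\sigma_p|^2=n_p$. We set $N_h=\sum_pn_p$ and $N=N_v+N_h$. The partition function is the prior expectation
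\[
Z=\E\exp\bigl(s^TW\sigma+\eta\cdot s+\theta\cdot\sigma\bigr).
\]
The model of~\cite{DeFu} is the case $P=1$, its radius being absorbed in the parameters. Ising hidden units correspond to $n_p=1$ for all $p$.

A shift of $s$ removes the visible field. It produces a factor $e^{|\eta|^2/2}$ and replaces $\theta$ by $h=\theta+W^T\eta$, so in the derivations we take $\eta=0$ and call $h$ the hidden field. Let $W_p$ and $h_p$ be the parts of $W$ and $h$ attached to block $p$, and let
\[
q_p(s)=|W_p^Ts+h_p|^2,\qquad Q_p=W_pW_p^T,\qquad \textstyle\sum_pQ_p=WW^T .
\]
Integrating over $\sigma$ gives
\begin{equation}\label{eq:Z}
Z=\E_\gamma\, e^{\Phi(q(s))},\qquad \Phi(r)=\sum_{p=1}^Pf_{n_p}(r_p),
\end{equation}
where
\begin{equation}\label{eq:f}
e^{f_n(r)}=\sum_{m\ge0}\frac{(nr/4)^m}{m!\,(n/2)_m}=\prod_{k\ge1}\Bigl(1+\frac{nr}{j_k^2}\Bigr).
\end{equation}
Here $(a)_m$ is the rising factorial and the $j_k$ are the positive zeros of the Bessel function $J_{n/2-1}$~\cite[\S15.41]{Watson}. The product shows that $f_n$ is increasing and concave, and the series gives $f_n'(0)=1/2$. The spherical integral itself gives $f_n(r)\le\sqrt{nr}$. Hence on $[0,\infty)^P$
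\begin{equation}\label{eq:Phi}
\Phi\ \text{is smooth and concave},\qquad 0\le\partial_p\Phi\le\tfrac12,\qquad 0\le\Phi(r)\le\sqrt{N|r|_1}.
\end{equation}
We use nothing else about $\Phi$ until Section~\ref{sec:urn}. Up to a constant, the log likelihood of a dataset is the average of $\Phi(q(s))-|s|^2/2$ minus $\log Z$. Its evaluation therefore reduces to that of $\log Z$.

\subsection{Cost of the free energy}

Parameters are rational, $\cN\ge N$ is the length of the input, and time is counted in bit operations.

\begin{theorem}\label{th:up}
Let $B\ge2$ and $e^{-N}\le\epsilon\le1/2$. Suppose that $\|W\|\le B$ and $|\eta|,|\theta|\le B\sqrt N$. For arbitrary block sizes, a deterministic algorithm computes $\log Z$ within $\epsilon N$ in time
\[
\bigl(B\min\{1/\epsilon,\ N/P\}\bigr)^{O(P)}\,\cN^{O(1)},
\]
where the constants in the exponents are absolute.
\end{theorem}

The lower bound uses two standard hypotheses on 3-CNF formulas with $n_c$ clauses. The exponential time hypothesis (ETH), in the form given by the sparsification lemma~\cite{ImPaZa}, says that for some $\kappa>0$ satisfiability cannot be decided in time $O(2^{\kappa n_c})$. Gap-ETH~\cite{Dinur,MaRa} says that for some $\kappa,\mu>0$ this time does not suffice to distinguish satisfiable formulas from those in which every assignment violates at least $\mu n_c$ clauses.

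We call \emph{projection machine of coupling $w$} an RBM with no fields, $P$ blocks of equal size $n$, $N_v=N_h=nP$ and $W=w\Pi$, where $\Pi$ is an orthogonal projection. Its only singular values are $0$ and $w$.

\begin{theorem}\label{th:low}
Fix a rational $w>1$ and consider projection machines of coupling $w$.
\begin{enumerate}
\item[(i)] Under Gap-ETH there are $c,\epsilon_0>0$ such that, for every fixed $\epsilon\le\epsilon_0$, no algorithm computes $\log Z$ within $\epsilon N$ in time $\epsilon^{-cP}\cN^{O(1)}$. This remains true if the block size is prescribed to be any function $n(P)$, computable in time polynomial in $P$, with $n(P)\to\infty$ and $\log n(P)=o(P)$.
\item[(ii)] Under ETH there is $c>0$ such that, for every $b\in(0,1]$ and every fixed multiple $P$ of $4$ that is large enough in terms of $b$, no algorithm computes $\log Z$ within $N^{1-b}$ in time $O(\cN^{cbP})$.
\end{enumerate}
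\end{theorem}

Both parts match Theorem~\ref{th:up} up to the constant in the exponent, the second one with $\epsilon=N^{-b}$. For fixed $B$ and $\epsilon$, Theorem~\ref{th:up} is polynomial when $P=O(\log N)$, and part (i) excludes polynomial time when $P/\log N\to\infty$. The same trade-off holds for ground states.

\begin{corollary}\label{cor:gs}
Let $A$ be a rational symmetric matrix on $(\R^n)^P$ with $\|A\|\le1$, and let
\[
e_*=P^{-1}\max\{x^TAx:\ |x_1|=\dots=|x_P|=1\}.
\]
For $0<\epsilon\le1/2$, the value $e_*$ can be computed within $\epsilon$ in time $\epsilon^{-O(P)}\cN^{O(1)}$. Under Gap-ETH there is $c>0$ such that time $\epsilon^{-cP}\cN^{O(1)}$ is impossible for every small enough fixed $\epsilon$.
\end{corollary}

\section{Thermodynamics with several spheres}\label{sec:thermo}

Increasing $B$ to at most a fixed power of itself, we may assume that $B$ is an integer, $\|W\|\le B$ and $|h|\le B\sqrt N$. In Sections~\ref{sec:thermo} and~\ref{sec:urn}, $C$ denotes a quantity which may change from line to line and is bounded by a fixed power of $B$.

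\subsection{Variational formula}

We describe the visible layer by a condensate $v\in\R^{N_v}$ and by Gaussian fluctuations of covariance $\Sigma\succ0$. Let
\[
\bar q_p(v,\Sigma)=q_p(v)+\tr(Q_p\Sigma),\qquad S(\Sigma)=\tfrac12\bigl(\tr\Sigma-\log\det\Sigma-N_v\bigr),
\]
and
\[
\F(v,\Sigma)=\Phi\bigl(\bar q(v,\Sigma)\bigr)-\tfrac12|v|^2-S(\Sigma).
\]
For the Gaussian law with mean $v$ and covariance $\Sigma$, the vector $\bar q$ is the mean of $q$, and $\frac12|v|^2+S(\Sigma)$ is the relative entropy with respect to $\gamma$. To prevent $\Sigma$ from condensing we cap its spectrum. For $K\ge1$ let
\[
\cC_K=\{\Sigma:\ I\preceq\Sigma\preceq KI\},\qquad F_K=\max_{v\in\R^{N_v},\ \Sigma\in\cC_K}\F(v,\Sigma).
\]

We first record two elementary bounds. Put $X=|v|^2+\tr\Sigma$. Then $|\bar q|_1\le2B^2(X+N)$, so~\eqref{eq:Phi} gives $\Phi(\bar q)\le(X+N)/8+4B^2N$. From $\log x\le x/2$ we get $\frac12|v|^2+S(\Sigma)\ge X/4-N/2$. Therefore
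\begin{equation}\label{eq:apriori}
\F(v,\Sigma)\le5B^2N-X/8,\qquad\text{and}\qquad \F(v,\Sigma)\ge0\ \Longrightarrow\ X\le40B^2N .
\end{equation}
As $\F(0,I)\ge0$, the maximum $F_K$ is attained at a point with $X\le40B^2N$. Next, the Cauchy--Schwarz inequality gives $|q(v)-q(v')|_1\le|W^T(v-v')|\,|W^T(v+v')+2h|$. Hence
\begin{equation}\label{eq:lip}
|\F(v,\Sigma)-\F(v',\Sigma)|\le C\sqrt N\,|v-v'|\qquad\text{for }|v|,|v'|\le C\sqrt N .
\end{equation}

\paragraph{Lower bound on $\log Z$.} Let $s$ be Gaussian, with the parameters $(v,\Sigma)$ that achieve $F_K$. The vector $W_p^Ts+h_p$ has some mean $u_p$ and covariance $\Gamma_p=W_p^T\Sigma W_p\preceq B^2KI$. Thus
\[
\operatorname{Var}q_p=2\tr\Gamma_p^2+4u_p^T\Gamma_pu_p\le4B^2K\bar q_p,
\]
and $\E|q-\bar q|_1\le2B\sqrt{KP|\bar q|_1}\le C\sqrt{KPN}$. The Gibbs variational principle and~\eqref{eq:Phi} yield
\[
\log Z\ge\E\,\Phi(q(s))-\tfrac12|v|^2-S(\Sigma)\ge F_K-C\sqrt{KPN}.
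\]

\paragraph{Upper bound on $\log Z$.} Let $\nu$ be the visible marginal of the RBM, so that $\log Z=\E_\nu\Phi(q)-\KL(\nu\|\gamma)$. Given $\sigma$, the vector $s$ is Gaussian with mean $W\sigma$ and identity covariance. Hence $\E_\nu|s|^2\le B^2N$.

Following~\cite{Eldan,ElMo}, we draw $s$ from $\nu$ and observe $y_j=s+\sqrt K\,g_j$ for $j=1,2,\dots$, with independent standard Gaussian vectors $g_j$. Let $\nu_j$ be the law of $s$ given $y_1,\dots,y_j$, with mean $v_j$ and covariance $\Sigma_j$. The chain rule gives $\E\KL(\nu_j\|\gamma)=\KL(\nu\|\gamma)+\mathcal I_j$, where $\mathcal I_j$ is the mutual information between $s$ and these observations. Comparing them with pure noise shows that $\mathcal I_j\le j\,\E|s|^2/(2K)$. Now $\Phi$ is concave, and Gaussian laws maximize the entropy at given mean and covariance. It follows that
\[
\log Z=\E\bigl[\E_{\nu_j}\Phi(q)-\KL(\nu_j\|\gamma)\bigr]+\mathcal I_j\le\E\,\F(v_j,\Sigma_j)+\frac{jB^2N}{2K}.
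\]
Move each eigenvalue of $\Sigma_j$ to the nearest point of $[1,K]$. This does not increase $S$. By~\eqref{eq:Phi} it lowers $\Phi$ by at most $\frac12B^2\tr(\Sigma_j-K)_+$, where $(\cdot)_+$ is the positive part. So
\begin{equation}\label{eq:upj}
\log Z\le F_K+\frac{B^2}2\,\E\tr(\Sigma_j-K)_++\frac{jB^2N}{2K}.
\end{equation}
Given the first $j$ observations, the estimator $v_j+\Sigma_j(\Sigma_j+K)^{-1}(y_{j+1}-v_j)$ of $s$ has mean square error $\tr[K\Sigma_j(\Sigma_j+K)^{-1}]$. The conditional mean $v_{j+1}$ does at least as well. Since $Kx/(x+K)\le x-(x-K)_+$ for $x\ge0$, we obtain
\[
\E\tr\Sigma_{j+1}\le\E\tr\Sigma_j-\E\tr(\Sigma_j-K)_+ .
\]
As $\tr\Sigma_0\le B^2N$, some integer $0\le j\le\sqrt K$ satisfies $\E\tr(\Sigma_j-K)_+\le B^2N/\sqrt K$. We insert this $j$ in~\eqref{eq:upj}.

\begin{proposition}\label{pr:var}
For every $K\ge1$,
\[
-C\sqrt{KPN}\le\log Z-F_K\le CN/\sqrt K .
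\]
\end{proposition}

With $K=\sqrt{N/P}$ the error per unit is at most $C(P/N)^{1/4}$. For bounded $B$ the formula is thus asymptotically exact whenever $P=o(N)$. The functional $\F$ is concave in $\Sigma$, and all the difficulty lies in the condensate.

\subsection{Localization of the condensate}

Let $\delta\le1/(8B^2)$ be a power of $1/2$. Assume that $N/P\ge\delta^{-4}$, and choose
\begin{equation}\label{eq:KD}
K=\delta^2N/P,\qquad D=40B^2P/\delta^2 .
\end{equation}
Proposition~\ref{pr:var} then gives $|\log Z-F_K|\le C\delta N$. For a subspace $V\subset\R^{N_v}$, let $F_V$ be the maximum of $\F$ over $V\times\cC_K$.

Without fields, the condensate is an eigenvector of a matrix which depends on $P$ unknown multipliers. Guessing them approximately is not enough, because extensively many other eigenvalues may lie arbitrarily close to that of the condensate. We separate it from them by a small penalty.

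Let $(v,\Sigma)$ maximize $\F(v,\Sigma)-\frac\delta2|v|^2$ over $\R^{N_v}\times\cC_K$. The maximum is nonnegative, so~\eqref{eq:apriori} applies to this point. Comparison with a maximizer of $\F$ gives
\begin{equation}\label{eq:near}
|v|^2+\tr\Sigma\le40B^2N,\qquad\F(v,\Sigma)\ge F_K-20\delta B^2N .
\end{equation}
Define $t\in[0,1]^P$ by $t_p=2\partial_p\Phi(\bar q(v,\Sigma))$, and put
\[
A_t=\sum_pt_pQ_p,\qquad b_t=\sum_pt_pW_ph_p .
\]
Stationarity in $v$ reads
\begin{equation}\label{eq:stat}
(1+\delta-A_t)\,v=b_t .
\end{equation}

The first order condition for $\Sigma$ on the convex set $\cC_K$ is the same as for the strictly concave function $\Sigma'\mapsto\frac12\tr(A_t\Sigma')-S(\Sigma')$. Hence $\Sigma$ is the unique maximizer of that function. In an eigenbasis of $A_t$, both the function and $\cC_K$ are invariant under sign changes of the basis vectors, so $\Sigma$ is diagonal. Its entry along an eigenvalue $a$ maximizes $(a-1)x+\log x$ over $x\in[1,K]$, and therefore equals $K$ if $a\ge1$. Together with~\eqref{eq:near} and~\eqref{eq:KD}, this shows that
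\begin{equation}\label{eq:count}
A_t\ \text{has at most $D$ eigenvalues in }[1,\infty).
\end{equation}
By~\eqref{eq:stat} the condensate sits at the level $1+\delta$, at distance $\delta$ from all but $D$ eigenvalues. This situation is stable under a change of $t$, as we now check.

Consider the grid of all $t'\in[0,1]^P$ whose coordinates are multiples of $\delta^2/(4B^2)$. For each $t'$ compute a symmetric matrix $\tilde A$ with $\|\tilde A-A_{t'}\|\le\delta^2/4$, together with its exact eigendecomposition (Appendix~\ref{app:num}). Let $U$ be the span of the eigenvectors of $\tilde A$ with eigenvalue larger than $1+\delta/2$, and discard $t'$ if $\dim U>D$. On $U^\perp$ we have $1+\delta-\tilde A\succeq\delta/2$. Writing $\Pi_\perp$ for the projection on $U^\perp$, we can thus define $u\in U^\perp$ and a subspace $V$ by
\[
(1+\delta-\tilde A)\,u=\Pi_\perp b_{t'},\qquad V=U+\R u .
\]

Now take for $t'$ the point obtained by rounding $t$ down. We have $A_t=WTW^T$ and $b_t=WTh$, where $T$ is diagonal with entries $t_p$. Therefore
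\[
\|\tilde A-A_t\|\le\delta^2/2,\qquad|b_{t'}-b_t|\le\delta^2\sqrt N/4 .
\]
By Weyl's inequality and~\eqref{eq:count}, this $t'$ is not discarded. By~\eqref{eq:stat},
\[
\bigl|(1+\delta-\tilde A)v-b_{t'}\bigr|\le C\delta^2\sqrt N .
\]
Projecting on $U^\perp$ and inverting gives $|\Pi_\perp v-u|\le C\delta\sqrt N$. So $v$ is within $C\delta\sqrt N$ of its orthogonal projection on $V$, and~\eqref{eq:lip} and~\eqref{eq:near} give $F_V\ge F_K-C\delta N$. On the other hand $F_V\le F_K$ for every subspace.

\begin{proposition}\label{pr:loc}
If $N/P\ge\delta^{-4}$, one can list at most $(C/\delta^2)^P$ rational subspaces $V$ of dimension at most $D+1$, at polynomial cost per grid point, such that
\[
\bigl|\log Z-\max_VF_V\bigr|\le C\delta N .
\]
\end{proposition}

\section{Urn expansions}\label{sec:urn}

Both expansions below are indexed by occupation numbers $m=(m_1,\dots,m_P)$, with one urn per sphere. They rely on a classical computation, recalled in Appendix~\ref{app:num}.

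\begin{lemma}\label{le:mom}
Let $q_1,\dots,q_P$ be rational quadratic polynomials in a Gaussian vector with rational mean and covariance. All the moments $\E\prod_pq_p^{m_p}$ with $|m|_1\le M$ can be computed exactly, in time polynomial in the input length, in $M$ and in
\[
\binom{M+P}{P}\le\Bigl(\frac{e(M+P)}P\Bigr)^P .
\]
\end{lemma}

What matters is that the cost is governed by $M/P$, the number of particles per urn.

\subsection{Finite size systems}

Inserting the series~\eqref{eq:f} in~\eqref{eq:Z} gives a sum of nonnegative terms,
\begin{equation}\label{eq:series}
Z=\sum_{m}\ \prod_{p=1}^P\frac{(n_p/4)^{m_p}}{m_p!\,(n_p/2)_{m_p}}\ \E_\gamma\prod_{p=1}^Pq_p(s)^{m_p}.
\end{equation}
For $P=1$, $h=0$ and a doubly degenerate spectrum this is, up to normalization, the urn formula of~\cite{DeFu}.

Doubling $W$ and $h$ multiplies the term $m$ by $4^{|m|_1}$, and turns $Z$ into
\[
\E\exp\bigl(2|W\sigma|^2+2h\cdot\sigma\bigr)\le e^{3B^2N}.
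\]
The terms with $|m|_1>M=4B^2N$ therefore add up to at most $4^{-M}e^{3B^2N}\le e^{-4N}$. Since $Z\ge1$, Lemma~\ref{le:mom} gives the following.

\begin{proposition}\label{pr:exact}
The partition function can be computed with relative error $e^{-4N}$ in time $(BN/P)^{O(P)}\cN^{O(1)}$.
\end{proposition}

\subsection{An urn model for the condensate}

It remains to compute $F_V$ for a subspace of dimension $d_V\le D+1$. A grid search in $V$ would cost at least $e^{\Omega(D)}$, which is exponential in $P/\delta^2$. We use instead an auxiliary urn model with a number of particles independent of $N$.

Integrating out the fluctuations defines
\[
\Psi(r)=\max_{\Sigma\in\cC_K}\Bigl\{\Phi\bigl((r_p+\tr Q_p\Sigma)_p\bigr)-S(\Sigma)\Bigr\},\qquad G(v)=\Psi(q(v))-\tfrac12|v|^2,
\]
so that $F_V=\max_VG\ge0$. Each value of $\Psi$ is given by a concave maximization. By~\eqref{eq:Phi},
\begin{equation}\label{eq:Psi}
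\Psi(r')\le\Psi(r)+\tfrac12\sum_p(r'_p-r_p)_+ .
\end{equation}
We choose an inverse temperature, an intensity and a capacity:
\[
\tau=\frac P{\delta^4N},\qquad\lambda=\frac\tau\delta,\qquad M=\frac{200B^4P}{\delta^5}.
\]
Given $v$, put in urn $p$ a Poisson number $m_p$ of particles with mean $\lambda q_p(v)$, independently for each $p$. Define
\[
Y(v)=\E\bigl[\mathbf 1_{\{|m|_1\le M\}}\,e^{\tau\Psi(m/\lambda)}\bigr],\qquad
\Xi=\Bigl(\frac\tau{2\pi}\Bigr)^{d_V/2}\int_Ve^{-\tau|v|^2/2}\,Y(v)\,dv .
\]
We show that $\tau^{-1}\log\Xi$ is close to $F_V$.

\paragraph{Upper bound on $\Xi$.} For a Poisson variable $m$ of mean $\rho$ and for $0\le a\le1$,
\[
\E\,e^{a(m-\rho)_+}\le1+e^{\rho(e^a-1-a)}\le2e^{\rho a^2}.
\]
Using~\eqref{eq:Psi} and this bound with $a=\delta/2$, we get
\[
e^{-\tau|v|^2/2}\,Y(v)\le2^P\exp\Bigl[\tau\Bigl(G(v)+\frac\delta4|q(v)|_1\Bigr)\Bigr].
\]
On $V$ we have both $G\le F_V$ and, by~\eqref{eq:apriori}, $G(v)\le5B^2N-|v|^2/8$. Averaging these with weights $1-8\delta B^2$ and $8\delta B^2$ gives
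\[
G(v)\le F_V+C\delta N-\delta B^2|v|^2 .
\]
Since $|q(v)|_1\le2B^2(|v|^2+N)$, the exponent above is at most $\tau(F_V+C\delta N-\delta|v|^2/2)$. Integration gives
\[
\Xi\le2^P\delta^{-d_V/2}\,e^{\tau(F_V+C\delta N)} .
\]
The prefactor is harmless, because $(P+d_V\log(1/\delta))/\tau\le C\delta^2N\log(1/\delta)\le C\delta N$.

\paragraph{Lower bound on $\Xi$.} Let $v_*$ maximize $G$ on $V$. By~\eqref{eq:apriori}, $|v_*|^2\le40B^2N$. Consider the ball of $V$ with center $v_*$ and squared radius $2d_V/\tau$, which is at most $82B^2\delta^2N\le N$. On this ball $|q(v)|_1\le166B^4N$, and $G(v)\ge F_V-C\delta N$ by~\eqref{eq:lip}. Moreover
\[
\E\,|m/\lambda-q(v)|_1\le\sqrt{P|q(v)|_1/\lambda}\le13B^2\delta^{5/2}N .
\]
With probability at least $1/2$, the deviation is at most twice this bound. On that event $|m|_1\le200B^4N\lambda=M$, and $\Psi(m/\lambda)\ge\Psi(q(v))-C\delta N$ by~\eqref{eq:Psi}. So on the ball
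\[
e^{-\tau|v|^2/2}\,Y(v)\ge\tfrac12e^{\tau(F_V-C\delta N)} .
\]
By Markov's inequality, a Gaussian law of covariance $I/\tau$ on $V$ centered at $v_*$ gives the ball mass at least $1/2$. The volume of the ball times $(\tau/2\pi)^{d_V/2}$ is thus at least $1/2$. We conclude that $\Xi\ge\frac14e^{\tau(F_V-C\delta N)}$, and we note that $1/\tau\le\delta N$.

\paragraph{Evaluation of $\Xi$.} Writing out the Poisson weights, we have
\[
\Xi=\sum_{|m|_1\le M}e^{\tau\Psi(m/\lambda)}\,\frac{\lambda^{|m|_1}}{\prod_pm_p!}\ \Bigl(\frac\tau{2\pi}\Bigr)^{d_V/2}\int_Ve^{-\tau|v|^2/2-\lambda|W^Tv+h|^2}\prod_pq_p(v)^{m_p}\,dv .
\]
In a rational basis of $V$, the exponential in the integral is a Gaussian density with rational mean and covariance, multiplied by an explicit constant that does not depend on $m$. Lemma~\ref{le:mom} thus gives all the integrals, and $M/P\le C\delta^{-5}$. Each $\Psi(m/\lambda)$ is computed within $\delta N$ by convex programming (Appendix~\ref{app:num}). As all terms are nonnegative, this changes $\tau^{-1}\log\Xi$ by at most $\delta N$.

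\begin{proposition}\label{pr:urn}
For each subspace $V$ of Proposition~\ref{pr:loc}, the value $F_V$ can be computed within $C\delta N$ in time $(B/\delta)^{O(P)}\cN^{O(1)}$.
\end{proposition}

\subsection{The algorithm and its zero temperature limit}

\begin{proof}[Proof of Theorem~\ref{th:up}]
Take $\delta$ of order $\epsilon/C$, small enough for the errors in Propositions~\ref{pr:loc} and~\ref{pr:urn} to add up to at most $\epsilon N$.

If $N/P\ge\delta^{-4}$, compute $F_V$ for each listed subspace and return the largest value. The time is $(B/\epsilon)^{O(P)}\cN^{O(1)}$, and in this case $1/\epsilon\le N/P$.

Otherwise use Proposition~\ref{pr:exact}. Its time bound has the required form, since $N/P\le(C/\epsilon)^4$.
\end{proof}

\begin{proof}[Proof of the upper bound in Corollary~\ref{cor:gs}]
For $\beta\ge2$, compute a rational square matrix $W$ with $\|W^TW-\beta(A+I)\|\le1$, and take no fields. With $x=\sigma/\sqrt n$ we have $Z=\E\exp(\frac n2x^TW^TWx)$.

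A unit sphere of $\R^n$ is covered by at most $(3\beta)^n$ caps of radius $1/\beta$. So with probability at least $(3\beta)^{-nP}$, every $x_p$ is within $1/\beta$ of the corresponding block of a maximizer. On that event $x^TAx\ge P(e_*-2/\beta)$. Hence
\[
-\tfrac32-\log(3\beta)\le\frac{\log Z}{nP}-\frac\beta2(e_*+1)\le\tfrac12 .
\]
Choose for $\beta$ a large constant times $\epsilon^{-2}$, and apply Theorem~\ref{th:up} with accuracy $1/4$ and $B=O(1/\epsilon)$.
\end{proof}

\section{Frustrated machines}\label{sec:lower}

We now fix a rational $w>1$ and put $\beta=w^2$. The symbol $C_w$ denotes constants that depend only on $w$.

\subsection{Competition between spheres}

Let $\cH$ be a subspace of $(\R^d)^P$, where $\R^d$ stands for the first $d$ coordinates of a block. Consider the projection machine in which $\Pi$ projects on $\cH$. Each sphere tends to condense with the same amplitude, but this may be incompatible with staying in $\cH$. We measure the conflict by
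\[
\Delta=\frac1P\,\dist(\cH,\mathcal S)^2=\frac1P\min_{y\in\cH}\sum_p(|y_p|-1)^2,
\]
where $\mathcal S$ is the product of the $P$ unit spheres of $\R^d$.

Let $x_p$ consist of the first $d$ coordinates of $\sigma_p/\sqrt n$. Laplace's method (Appendix~\ref{app:lap}) gives, for $n\ge C_wd$,
\begin{equation}\label{eq:lap}
\log Z\le n\max\mathcal G+C_wdP\log n,
\end{equation}
where the maximum is over $|x_p|<1$ and
\[
\mathcal G(x)=\sum_pg(|x_p|^2)-\frac\beta2\dist(x,\cH)^2,\qquad g(\rho)=\frac\beta2\rho+\frac12\log(1-\rho).
\]
The function $g$ has its maximum $g_*=\frac12(\beta-1-\log\beta)$ at $\rho_*=1-1/\beta>0$. Since $g''\le-1/2$,
\[
g(\rho)\le g_*-\tfrac14(\rho-\rho_*)^2\le g_*-\tfrac14\rho_*\bigl(\sqrt\rho-\sqrt{\rho_*}\bigr)^2 .
\]
Using $\beta/2\ge\rho_*/4$ and then the triangle inequality, we find
\[
\mathcal G(x)\le Pg_*-\frac{\rho_*}4\Bigl[\dist(x,\sqrt{\rho_*}\,\mathcal S)^2+\dist(x,\cH)^2\Bigr]\le P\Bigl(g_*-\frac{\rho_*^2\Delta}8\Bigr).
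\]
If $\Delta=0$, the value $Pg_*$ is attained on $\cH\cap\sqrt{\rho_*}\,\mathcal S$, and Appendix~\ref{app:lap} gives the matching lower bound on $\log Z$.

\begin{proposition}\label{pr:frus}
For $n\ge C_wd$,
\[
\frac{\log Z}{N_h}\le g_*-\frac{\rho_*^2\Delta}8+C_w\frac{d\log n}n .
\]
If $\Delta=0$, then also $\log Z/N_h\ge g_*-C_wd(\log n)/n$.
\end{proposition}

This already shows that the saddle point method of~\cite{DeFu} does not extend to three coupled spheres. With one multiplier per sphere, it estimates $\log Z$ by the minimum of
\[
\phi(z)=\frac n2\sum_p(z_p-1)-\frac12\log\det\bigl(D_z-W^TW\bigr)
\]
over $D_z=\bigoplus_pz_pI_n\succ W^TW$. Take $P=3$, $d=1$ and $\cH=\{x_1+x_2+x_3=0\}$, for which $\Delta=1/9$. By convexity and symmetry we may take all $z_p$ equal to some $z>\beta$, and then
\[
\phi=\frac{3n}2(z-1-\log z)-\log(1-\beta/z)\ge N_h\,g_* .
\]
The saddle point thus overestimates $\log Z$ by at least $(\rho_*^2/72-o(1))N_h$. This is the finite temperature form of the classical failure of the semidefinite relaxation for three quadratic equations~\cite[\S1.2]{BaRu}.

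\subsection{Selecting one mode with four spheres}

We next make four spheres choose one mode out of $k\ge8$, with a tolerance polynomial in $1/k$. The idea is to force the weights $x_i^2$ on $\{1,\dots,k\}$ to have zero variance. For $x\in\R^k$ let $u_0=\sum_ix_i$, $u_1=\sum_iix_i$, and
\[
T_0=\sum_ix_i^2-u_0^2,\qquad T_1=2\sum_iix_i^2-2u_0u_1,\qquad T_2=\sum_ii^2x_i^2-u_1^2 .
\]
Each $T_j$ has the form $-\sum_{i\ne i'}c_{ii'}x_ix_{i'}$, with $c_{ii'}$ equal to $1$, $i+i'$ and $ii'$ respectively. These are integers between $1$ and $k^2$. The identity
\[
k^4|x|^2+T_j(x)=\sum_{i<i'}c_{ii'}(x_i-x_{i'})^2+\sum_i\Bigl(k^4-\sum_{i'\ne i}c_{ii'}\Bigr)x_i^2
\]
writes its left side as a sum of at most $k^5$ squares of integer linear forms. We obtain rational $k^5\times k$ matrices $R_j$ with
\[
|R_jx|^2=|x|^2+k^{-4}T_j(x).
\]
If $x$ is a vector of the standard basis, then $x$, $R_0x$, $R_1x$ and $R_2x$ all have norm $1$.

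Conversely, suppose that these four norms are within $k^{-12}$ of $1$. Then $|T_j|\le4k^{-8}$, so that $u_0^2=|x|^2-T_0\ge0.99$. The ratio $z=u_1/u_0$ satisfies $|z|\le2k^{3/2}$. Expanding the square and using $u_1=zu_0$, we get
\[
\sum_i(i-z)^2x_i^2=T_2-zT_1+z^2T_0\le20k^{-5}.
\]
Let $i_*$ be an index nearest to $z$. All other indices have $|i-z|\ge1/2$, so $\sum_{i\ne i_*}x_i^2\le80k^{-5}$. It follows that $|x_{i_*}|>1/2$, and that $\sum_{i\ne i_*}|x_i|\le9k^{-2}<1/2$.

\begin{proposition}\label{pr:sel}
If the norms of $x,R_0x,R_1x,R_2x$ are within $k^{-12}$ of $1$, there is an index $i_*$ with $|x_{i_*}|>\sum_{i\ne i_*}|x_i|$.
\end{proposition}

\subsection{Encoding satisfiability}

Take a 3-CNF formula with $n_c$ clauses and an integer $1\le\ell\le n_c$. Split the clauses into $\lceil n_c/\ell\rceil$ groups of at most $\ell$ clauses, and set
\[
k=8^\ell,\qquad d=k^5,\qquad P=4\lceil n_c/\ell\rceil\le8n_c/\ell .
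\]
For each group $\alpha$, list the $\pm1$ assignments of its variables that satisfy all its clauses. If a list is empty, the formula is unsatisfiable and we stop. Otherwise we repeat entries so that the list is $\chi^{\alpha,1},\dots,\chi^{\alpha,k}$.

Let $\cH\subset(\R^d)^P$ consist of the vectors $(x^\alpha,R_0x^\alpha,R_1x^\alpha,R_2x^\alpha)_\alpha$, with $x^\alpha\in\R^k$ padded by zeros, for which there are real numbers $\xi_0$ and $\xi_j$ such that
\[
\sum_ix_i^\alpha=\xi_0,\qquad\sum_ix_i^\alpha\chi_j^{\alpha,i}=\xi_j
\]
for every group $\alpha$ and every variable $j$ of that group. This is a rational subspace. Its projection, and hence the machine with blocks of size $n\ge d$, is computed in time polynomial in $N=2nP$.

If the formula has a satisfying assignment, take for $x^\alpha$ the basis vector that indexes its restriction to group $\alpha$. This gives a point of $\cH\cap\mathcal S$, so $\Delta=0$.

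Suppose instead that every assignment violates at least $\mu n_c$ clauses, and take any point of $\cH$. Call a group good if its four norms are within $k^{-12}$ of $1$. In a good group, Proposition~\ref{pr:sel} shows that $\xi_0$ has the sign of $x_{i_*}^\alpha$ and that $\xi_j$ has the sign of $x_{i_*}^\alpha\chi_j^{\alpha,i_*}$. The assignment $j\mapsto\operatorname{sign}(\xi_0\xi_j)$, completed arbitrarily where the product vanishes, therefore satisfies all clauses of all good groups. So at least $\mu n_c/\ell\ge\mu P/8$ groups are not good, and
\begin{equation}\label{eq:gap}
\Delta\ge\mu k^{-24}/8 .
\end{equation}

Put
\[
\epsilon_*=\frac{\rho_*^2\,\mu\,2^{-72\ell}}{600}.
\]
If $n\ge C_w\epsilon_*^{-3}$ with $C_w$ large enough, then $d(\log n)/n\le k^5/\sqrt n$ is as small a multiple of $\mu k^{-24}$ as we wish. By Proposition~\ref{pr:frus}, the values of $\log Z/N$ in the two cases then lie on either side of an explicit interval of length $\rho_*^2\mu k^{-24}/256>2\epsilon_*$. An estimate of $\log Z$ within $\epsilon_*N$ distinguishes them.

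\begin{proof}[Proof of Theorem~\ref{th:low}]
(i) Let $\kappa,\mu$ be the constants of Gap-ETH. Given $\epsilon\le\epsilon_0$, take the largest $\ell$ for which $\epsilon\le\epsilon_*$. If $\epsilon_0$ is small enough, then $\ell\ge\frac1{100}\log_2(1/\epsilon)$. For large $n_c$ the prescribed block size exceeds the constant $C_w\epsilon_*^{-3}$, and $\cN=2^{o(n_c)}$. Moreover
\[
\epsilon^{-cP}\le2^{100\ell c\,\cdot\,8n_c/\ell}=2^{800cn_c}.
\]
For $c=\kappa/1000$, an algorithm as in the statement would contradict Gap-ETH.

(ii) Fix $P$, and repeat fewer than $P$ clauses so that $\ell=4n_c/P$ is an integer. Take $\mu=1/n_c$, so that the two cases are just satisfiability and unsatisfiability. Choose $n$ of order $C_w\epsilon_*^{-3/b}$, which ensures that $N^{-b}\le\epsilon_*$. Then
\[
\log_2\cN\le\frac{a\,n_c}{bP}+O(\log n_c),
\]
where $a$ is an absolute constant. Building the machine and running the algorithm takes time $\cN^{O(1)}+O(\cN^{cbP})$. This is $O(2^{\kappa n_c})$ if $c=\kappa/(2a)$ and $bP$ is large enough, which contradicts ETH.
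\end{proof}

The lower bound in Corollary~\ref{cor:gs} follows from the argument for (i) with $A=\Pi$ and $n=d$. Indeed $e_*=1-\Delta$ in that case, and~\eqref{eq:gap} provides the gap.

The obstruction also applies to the response functions used for learning. For $W=w'\Pi$, the thermal average $\langle s^T\Pi\sigma\rangle$ is the derivative of $\log Z$ with respect to $w'$. It is nondecreasing in $w'$, and it lies in $[0,wN_h]$ for $0\le w'\le w$. A Riemann sum of $O(1/\epsilon)$ of its values, each known within $\epsilon N$, gives $\log Z$ within $C_w\epsilon N$. So the bound in part (i) holds for this average as well, with other constants, when couplings in $[0,w]$ are allowed.

\section{Perspectives}

Along the interpolation proposed in~\cite{DeFu}, solvability is lost in three stages for bounded weights. The saddle point formula can fail with three spheres. The partition function can be computed up to a constant factor in polynomial time for each fixed $P$, with a degree that under ETH must grow linearly in $P$. The free energy per unit, at fixed accuracy, remains accessible up to $P$ of order $\log N$, and under Gap-ETH not beyond.

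These results have limits. The constants in the upper and lower exponents are far apart, and the algorithm as it stands is not practical. It returns a number, and provides neither samples nor gradients. The lower bounds concern the worst case, in which all the difficulty is carried by the singular vectors of a weight matrix with trivial spectrum. It would be interesting to know whether learning on natural data produces such frustrated machines, or stays in a region where the saddle point remains accurate.

\begin{thebibliography}{99}
\bibitem{Smolensky} P. Smolensky. Information processing in dynamical systems: foundations of harmony theory. In \emph{Parallel Distributed Processing}, vol.~1. MIT Press, 1986.
\bibitem{LoSe} P. M. Long and R. A. Servedio. Restricted Boltzmann machines are hard to approximately evaluate or simulate. In \emph{ICML}, 2010.
\bibitem{Hinton} G. E. Hinton. Training products of experts by minimizing contrastive divergence. \emph{Neural Comput.}, 14:1771--1800, 2002.
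\bibitem{BeKa} T. H. Berlin and M. Kac. The spherical model of a ferromagnet. \emph{Phys. Rev.}, 86:821--835, 1952.
\bibitem{DeFu} A. Decelle and C. Furtlehner. Gaussian-spherical restricted Boltzmann machines. arXiv:1910.14544, 2019.
\bibitem{DeFu2} A. Decelle and C. Furtlehner. Restricted Boltzmann machine, recent advances and mean-field theory. arXiv:2011.11307, 2020.
\bibitem{Tulinski} T. Tulinski, S. Cocco, R. Monasson and J. Fernandez-de-Cossio-Diaz. Spherical Boltzmann machines: a solvable theory of learning and generation in energy-based models. arXiv:2605.09031, 2026.
\bibitem{KuPrWo} A. Kume, S. P. Preston and A. T. A. Wood. Saddlepoint approximations for the normalizing constant of Fisher--Bingham distributions on products of spheres and Stiefel manifolds. \emph{Biometrika}, 100:971--984, 2013.
\bibitem{GeLeLuRi} R. Ge, H. Lee, J. Lu and A. Risteski. Efficient sampling from the Bingham distribution. In \emph{ALT}, 2021.
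\bibitem{Ba93} A. Barvinok. Feasibility testing for systems of real quadratic equations. \emph{Discrete Comput. Geom.}, 10:1--13, 1993.
\bibitem{GrPa} D. Grigoriev and D. V. Pasechnik. Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. \emph{Comput. Complexity}, 14:20--52, 2005.
\bibitem{Ba20} A. Barvinok. Integrating products of quadratic forms. arXiv:2002.07249, 2020.
\bibitem{BaRu} A. Barvinok and M. Rudelson. When a system of real quadratic equations has a solution. arXiv:2106.08119, 2021.
\bibitem{JaKoRi} V. Jain, F. Koehler and A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. In \emph{STOC}, 2019.
\bibitem{KoLeRi} F. Koehler, H. Lee and A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. arXiv:2202.08907, 2022.
\bibitem{Eldan} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields}, 176:737--755, 2020.
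\bibitem{ElMo} A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inform. Theory}, 68:7423--7426, 2022.
\bibitem{Cygan} M. Cygan et al. \emph{Parameterized Algorithms}, chapter 14. Springer, 2015.
\bibitem{Watson} G. N. Watson. \emph{A Treatise on the Theory of Bessel Functions}. Cambridge University Press, 2nd edition, 1944.
\bibitem{ImPaZa} R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.}, 63:512--530, 2001.
\bibitem{Dinur} I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.
\bibitem{MaRa} P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In \emph{ICALP}, 2017.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
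\end{thebibliography}

\appendix

\section{Gaussian moments and numerical routines}\label{app:num}

\begin{proof}[Proof of Lemma~\ref{le:mom}]
Write the Gaussian vector as its mean plus a centered vector $y$ of covariance $\Gamma$. For formal variables $z_1,\dots,z_P$, write
\[
\sum_pz_pq_p=\tfrac12y^TRy+b^Ty+c,
\]
where $R$, $b$ and $c$ are linear in $z$. Gaussian integration for small $z$ gives $\E\exp\sum_pz_pq_p=e^{\Lambda(z)}$, with
\[
\Lambda=c+\sum_{j\ge1}\frac{\tr(\Gamma R)^j}{2j}+\frac12\sum_{j\ge0}b^T(\Gamma R)^j\Gamma b .
\]
The moment of order $m$ is $\prod_pm_p!$ times the coefficient of $z^m$ in $e^\Lambda$.

We compute in the ring of polynomials in $z$ truncated at total degree $M$, which has dimension $\binom{M+P}P$. In this ring the two sums above and the exponential series stop at order $M$. They require a number of ring operations polynomial in $M$ and in the dimension of $y$. If $a$ is a common denominator of the data, all denominators divide $(2a\,M!)^{O(M)}$. The coefficients are at most exponential in a polynomial in $M$ and the input length. All numbers therefore have polynomial length.
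\end{proof}

Three standard numerical routines are also used. Each runs in time polynomial in $\cN$, $B$, $1/\delta$ and the number of digits required.

First, $f_n$ is evaluated by the series~\eqref{eq:f}, on arguments of polynomial size.

Second, a rational symmetric matrix can be diagonalized numerically to any prescribed backward error. The change of basis can be made exactly orthogonal and rational by writing it as a product of reflections and rounding their normal vectors. This gives the matrix $\tilde A$ of Section~\ref{sec:thermo}, with rational eigenvalues and eigenvectors.

Third, the function maximized in the definition of $\Psi$ is concave on $\cC_K$, with a polynomially bounded Lipschitz constant. The set $\cC_K$ is the operator norm ball of radius $(K-1)/2\ge1$ around $\frac{K+1}2I$. The ellipsoid method~\cite{GLS} therefore computes $\Psi$ to the required accuracy.

\section{Laplace estimates for projection machines}\label{app:lap}

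Let $n'=n-d-2>0$. The vectors $x_p$ are a priori independent, with density $a_{n,d}(1-|x_p|^2)^{n'/2}$ on the unit ball of $\R^d$, where
\[
a_{n,d}=\frac{\Gamma(n/2)}{\pi^{d/2}\,\Gamma((n-d)/2)}\le n^{d/2}.
\]
The volume $\omega_d$ of this ball satisfies $\omega_d\le2^d$. Also $a_{n,d}\,\omega_d\ge1$, because $a_{n,d}$ is the maximum of the density.

Integrating out the visible layer gives $Z=\E\exp(\frac{\beta n}2|\Pi x|^2)$. Since $|\Pi x|^2=|x|^2-\dist(x,\cH)^2$,
\[
Z=a_{n,d}^P\int\exp\Bigl(n'\mathcal G(x)+\frac{\beta(d+2)}2|\Pi x|^2\Bigr)dx,
\]
where the integral is over the product of the unit balls. There $0\le|\Pi x|^2\le P$. We bound the integrand by its maximum and use $\max\mathcal G\ge\mathcal G(0)=0$. This gives~\eqref{eq:lap}.

If $\Delta=0$, choose $x^*\in\cH$ with $|x_p^*|^2=\rho_*$ for all $p$, and restrict the integral to $|x_p-x_p^*|\le1/n$. For $n\ge C_w$ the blocks stay away from the boundary of the unit ball, and $\mathcal G\ge Pg_*-C_wP/n$ on this region. Its volume is $(\omega_dn^{-d})^P$. Therefore
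\[
\log Z\ge n'Pg_*-C_wP-dP\log n\ge nPg_*-C_wdP\log n,
\]
which is the lower bound in Proposition~\ref{pr:frus}.

\end{document}
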